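# Optimal Planar Sensing Matrices When Many Sensors Are Active

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $2\times N$ real matrices with unit columns that minimize the largest condition number of their $K$-column submatrices. Achanta, Xu and Dasgupta solved the case $K=3$. We treat two regimes in which $K$ grows with $N$.

First, for every $q\ge3$ there is an open interval of ratios $K/N$ on which, whenever $q$ divides $N$, the optimal matrices are exactly those with $N/q$ columns on each of $q$ equally spaced lines. For $q=3$ the interval contains $1/2$.

Second, if $r=N-K\ge2$ and $N/r\to\infty$, the best worst-case squared smallest singular value is
$$N/2-r+(C_r+o(1))\,r\,(r/N)^{4/3}.$$
The constant $C_r>0$ is given by a one-dimensional packing density, which we evaluate for $r=2$, $r=3$ and all multiples of $4$. Tight frames gain only $O(r(r/N)^2)$ over $N/2-r$, so none is optimal once $N/r$ exceeds an absolute constant.

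## 1. Introduction

A network has $N$ sensors, of which an unknown set of $K$ will be working. The designer wants the estimate to be accurate for every such set. Achanta, Xu and Dasgupta [1, 2] solved this problem for planar signals when $K=2$ and $K=3$. Those values describe a network in which nearly every sensor is asleep or lost. This paper concerns networks in which a fixed fraction of the sensors, or nearly all of them, remain active. We recall the two applications considered in [1] and describe the results in each.

### 1.1. Signal Estimation

Let $A\in\mathbb R^{2\times N}$ have unit columns, and let $A_S$ consist of the columns in the active set $S$. Given $A_S^Tx+w$, least squares recovers $x$ with error at most $\|w\|/\sigma_{\min}(A_S)$. The goal is therefore to maximize $\min_{|S|=K}\sigma_{\min}(A_S)$.

Against one failure, the best matrices are the tight frames, for which $AA^T$ is a multiple of the identity. We show that tight frames are never optimal against $r\ge2$ failures when $N/r$ is large. In that regime we determine the optimal value asymptotically, together with the shape of every optimal matrix: almost all of its columns lie near two lines that are not quite perpendicular.

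### 1.2. Source Monitoring in the Plane

In the signal-strength model of [1], sensors stand on a circle around a source. The Fisher information of the active sensors is proportional to $A_SA_S^T$, where the columns are their bearings. We show that if half of the sensors are active and $6\mid N$, the optimal bearings use just three lines through the source. More generally, for every $q\ge3$, using $q$ equally spaced lines is optimal when $q\mid N$ and $K/N$ lies in a certain open interval.

Section 2 formulates the problem and discusses related work. Section 3 expresses the condition number through sums of unit complex numbers. Section 4 states the results, and Sections 5 and 6 prove them. Section 7 gives numerical examples.

## 2. Problem Formulation

A *design* is a matrix $A\in\mathbb R^{2\times N}$ with unit columns. As in [1], columns may repeat. The problem is
$$\min_A\ \max_{|S|=K}\ \frac{\sigma_{\max}(A_S)}{\sigma_{\min}(A_S)}.$$
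If $q\mid N$, a *regular $q$-design* has $N/q$ columns on each of $q$ lines through the origin, with successive lines $\pi/q$ apart.

The closest earlier results are those of [1, 2]. For $K=2$ the regular $N$-design, or uniform design, is optimal. For $K=3$ an optimal design is the regular $(N/2)$-design if $N$ is even, and the uniform design if $N=3$ or $5$. For odd $N\ge7$ it is obtained by deleting a column from the design for $N+1$.

Tight frames were studied as protection against erasures by Goyal, Kovačević and Kelner [3]. Holmes and Paulsen [4] showed that minimal coherence is optimal for two erasures, but they optimize within equal-norm tight frames and use a different error measure. Fickus and Mixon [5] and Wang [6] use the worst-case condition number, and give constructions and bounds aimed at high dimensions. Ambrus and González Merino [7] obtain sharp planar bounds for $K$-term sums of unit vectors with freely chosen signs. No signs can be chosen in the sums that arise below.

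## 3. The Condition Number in the Plane

We use angle doubling, as in [1, 3]. Associate with the column $(\cos\theta_j,\sin\theta_j)^T$ the point $z_j=e^{i\varphi_j}$, where $\varphi_j=2\theta_j$. The eigenvalues of $A_SA_S^T$ are $\frac12\big(K\pm|\sum_{j\in S}z_j|\big)$. Put
$$R_K(A)=\max_{|S|=K}\Big|\sum_{j\in S}z_j\Big|,\qquad R(N,K)=\min_AR_K(A).$$
Then
$$\min_S\sigma_{\min}^2(A_S)=\frac{K-R_K(A)}2,\qquad \max_S\frac{\sigma_{\max}^2(A_S)}{\sigma_{\min}^2(A_S)}=\frac{K+R_K(A)}{K-R_K(A)}.$$
Thus $A$ is optimal for either criterion exactly when $R_K(A)=R(N,K)$. It is a tight frame exactly when $\sum_jz_j=0$.

We also need a version for measures. Write $\langle z,e\rangle=\operatorname{Re}(z\bar e)$. For a probability measure $\mu$ on the unit circle and $0<p<1$, let $\rho_p(\mu)$ be the maximum of $|\int z\,d\nu|$ over measures $0\le\nu\le\mu$ of mass $p$. If $\mu_A$ is the empirical measure of the $z_j$, convexity gives
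$$R_K(A)=N\rho_{K/N}(\mu_A).$$
The standard formula for an upper tail mean [8] gives
$$\rho_p(\mu)=\max_{|e|=1}\ \min_{|\tau|\le1}\Big(p\tau+\int(\langle z,e\rangle-\tau)_+\,d\mu\Big).$$
The integrands are bounded and uniformly Lipschitz. Hence $\rho_p(\mu)$ is jointly continuous in $p$ and $\mu$, for weak convergence of measures.

By a *regular $q$-gon* we mean the uniform measure on $q$ equally spaced points of the circle. Let $1/q<p<2/q$. In any direction, the best $\nu$ takes the nearest atom and part of the next nearest. So a regular $q$-gon has $\rho_p=W_q(p)$, where
$$W_q(p)^2=\Big|\frac1q+\Big(p-\frac1q\Big)e^{2\pi i/q}\Big|^2=p^2-\frac4q\Big(p-\frac1q\Big)\sin^2\frac\pi q.\tag{3.1}$$

## 4. Optimal Placement

### 4.1. $K=N/2$

**Theorem 4.1.** *If $N=2K$, every design has a $K$-column submatrix with condition number at least $\sqrt{2+\sqrt3}$. The largest condition number equals this value if and only if $3\mid N$ and the design is a regular $3$-design.*

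The first equality case, $(N,K)=(6,3)$, is in [1, 2].

### 4.2. $K$ Proportional to $N$

Put $p_3=1/2$, and for $q\ge4$ put
$$p_q=\frac{1+\zeta_q}{q},\qquad \zeta_q=\frac1{1+(2\pi/q)\cot(\pi/q)}.$$
Thus $p_4\approx0.347$, $p_5\approx0.273$ and $p_6\approx0.226$.

**Theorem 4.2.** *For every $q\ge3$ there is $\varepsilon_q>0$ such that, whenever $|K/N-p_q|<\varepsilon_q$, every design satisfies*
$$R_K(A)^2\ge K^2-\frac{4N}q\Big(K-\frac Nq\Big)\sin^2\frac\pi q.$$
*Equality holds if and only if $q\mid N$ and $A$ is a regular $q$-design.*

The case $q=3$ alone gives the exact solution for a positive proportion of all pairs $(N,K)$. The widths $\varepsilon_q$ come from a compactness argument and are not computed.

### 4.3. $K=N-r$, with $r\ge2$ and $N/r$ Large

Call a nondecreasing real sequence *$r$-spread* if every $r$ consecutive terms have variance at least $1$. Here the variance of $x_1,\dots,x_r$ is $r^{-2}\sum_{i<j}(x_i-x_j)^2$. Let $n_r(t)$ be the largest number of terms of an $r$-spread sequence in $[0,t]$. Define
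$$d_r=\lim_{t\to\infty}\frac{n_r(t)}{rt},\qquad \gamma=\frac1{\sqrt2}\int_0^{\pi/2}\sqrt{\cos t}\,dt=0.8472\ldots$$
Lemma 6.1 shows that the limit exists and that
$$d_2=\frac14,\qquad d_3=\frac{\sqrt8}9,\qquad \frac14\le\max_{r/2\le m<r}\frac{\sqrt{m^3(r-m)}}{r^2}\le d_r\le\frac{3\sqrt3}{16},\tag{4.1}$$
where $m$ is an integer. In particular, $d_r=3\sqrt3/16$ when $4\mid r$, and $d_r$ tends to this value as $r\to\infty$. Set
$$L=\frac Nr,\qquad \xi_*=\Big(\frac{\gamma d_r}L\Big)^{2/3}.$$

**Theorem 4.3.** *For $r\ge2$, as $L\to\infty$,*
$$R(N,N-r)=r-\Big(\frac32+O(L^{-1/6})\Big)r\xi_*^2.$$
*Equivalently,*
$$\max_A\min_{|S|=N-r}\sigma_{\min}^2(A_S)=\frac N2-r+\Big(\frac34+O(L^{-1/6})\Big)\,r\Big(\frac{\gamma d_rr}N\Big)^{4/3}.$$
*The implied constants are absolute, so $r$ may grow with $N$.*

For even $N$, the value $N/2-r$ is attained by repeating an orthonormal basis. The theorem determines how much can be gained over that design. For example,
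$$R(N,N-2)=2-(0.954\ldots+o(1))N^{-4/3},\qquad R(N,N-3)=3-(3.33\ldots+o(1))N^{-4/3}.$$

**Theorem 4.4.** *Let $r\ge2$ and $K=N-r$.*

*(a) If $L>3$, every tight design satisfies*
$$\frac{R_K(A)^2}{r^2}\ge1-\Big(\frac{2\pi d_r}{L-3}\Big)^2.$$
*Consequently there is an absolute constant $L_0$ such that no tight design is optimal when $N\ge L_0r$.*

*(b) Along any sequence of optimal designs with $L\to\infty$, we have $|\sum_jz_j|=(1+o(1))r\xi_*$. Moreover, there are two lines meeting at angle $\arccos(2\xi_*)$, each of which has $N/2-o(N)$ columns within angle $o(\xi_*)$ of it.*

## 5. Proofs for $K$ Proportional to $N$

### 5.1. Half of the Sensors

Since $W_3(1/2)=\sqrt3/6$, Theorem 4.1 follows from the next lemma. Obtaining three concurrent halving lines by continuity is a classical device; compare [9]. When $\mu$ has mean zero, $\rho_{1/2}(\mu)$ is the maximum halving distance of a closed convex curve, a quantity studied in [10]. We do not assume mean zero.

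**Lemma 5.1.** *If $\rho_{1/2}(\mu)\le\sqrt3/6$, then $\mu$ is a regular $3$-gon.*

*Proof.* Put $\rho=\rho_{1/2}(\mu)$ and $s=\int z\,d\mu$. Let $\tau(y)$ be the midpoint of the interval of medians of $\langle z,e^{iy}\rangle$. This function is $1$-Lipschitz, and $\tau(y+\pi)=-\tau(y)$. Hence $\sum_{j=0}^2\tau(y+2\pi j/3)=0$ for some $y$.

Put $e_j=e^{i(y+2\pi j/3)}$. Since $\sum e_j=0$, there is $c\in\mathbb C$ with $\langle c,e_j\rangle=\tau(y+2\pi j/3)$ for all three $j$.

Fix $j$. Split $\mu=\nu+\nu'$ into parts of mass $1/2$, supported where $\langle z-c,e_j\rangle\ge0$ and where $\langle z-c,e_j\rangle\le0$, respectively. Their first moments satisfy $w+w'=s$ and $\langle w-w',e_j\rangle=\int|\langle z-c,e_j\rangle|\,d\mu$. Therefore
$$2\rho\ge2\max\{\langle w,e_j\rangle,-\langle w',e_j\rangle\}=\int|\langle z-c,e_j\rangle|\,d\mu+|\langle s,e_j\rangle|.\tag{5.1}$$

For any $x\in\mathbb C$,
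$$\sum_j|\langle x,e_j\rangle|=2\max_j|\langle x,e_j\rangle|\ge\sqrt3\,|x|,$$
with equality only if $x$ is orthogonal to some $e_j$. Summing (5.1) gives
$$1\ge2\sqrt3\,\rho\ge\int|z-c|\,d\mu+|s|.$$
The right side is at least $|s-c|+|s|\ge|c|$, so $|c|\le1$. Also $|z-c|\ge\langle z-c,z\rangle=1-\langle c,z\rangle$. The right side is therefore at least $1-\langle c,s\rangle+|s|\ge1$, and equality holds throughout this chain, including in (5.1).

In particular, $z-c$ is a real multiple of $z$ almost everywhere. If $c\ne0$, then $\mu$ is carried by two points and $\rho=1/2$, a contradiction. So $c=0$, and then $s=0$. Moreover, $\mu$ is carried by the regular hexagon of unit vectors orthogonal to some $e_j$.

Equality in (5.1) now forces $w=-w'=(\sqrt3/6)e_j$ for every admissible splitting. Taking components along $e_j$ shows that any two adjacent vertices have total mass $1/3$. The masses therefore alternate between $a$ and $1/3-a$.

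Each halving line contains one vertex of each kind, and $\nu$ takes mass $1/6$ from these two vertices. If $0<a<1/3$, this can be done in different ways, which give different values of $w$. Hence $a=0$ or $a=1/3$. ∎

### 5.2. Overlapping Windows

Fix $q\ge3$ and $1/q<p<2/q$, and write $x_0=\pi/q$ and $W=W_q(p)$. Throughout this subsection assume that $\rho_p(\mu)\le W$. Define $\ell\in(0,2x_0)$ by
$$We^{i\ell/2}=\frac1qe^{ix_0}+\Big(p-\frac1q\Big)e^{-ix_0}.\tag{5.2}$$

Lift $\mu$ to a $2\pi$-periodic measure on $\mathbb R$. For $\beta\in\mathbb R$ put
$$T\beta=\inf\{t:\mu([\beta-\ell,t])\ge p\},\qquad g=g(\beta)=T\beta-\beta.$$
The map $T$ is nondecreasing and commutes with translation by $2\pi$.

The *window* $[\beta-\ell,T\beta]$ has half-length $\omega=(g+\ell)/2<\pi$. Let $y$ be its midpoint. A *filling* is a measure $\nu\le\mu$ of mass $p$ that is supported on the window and agrees with $\mu$ in its interior. Fillings exist by the definition of $T$.

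Let $u_\beta$ equal $0$ to the left of $\beta-\ell$, equal $1$ to the right of $\beta$, and be linear in between. Define
$$C(\beta)=\int(u_0-u_\beta)\,d\mu,\qquad m(\beta)=C(T\beta)-C(\beta).$$
Then $C$ is continuous and $C(\beta+2\pi)=C(\beta)+1$. If $g>0$, then $m(\beta)$ is the integral of the trapezoid $\chi=u_\beta-u_{T\beta}$. This trapezoid is at most $1$ and vanishes outside the open window, so $m(\beta)\le p$.

**Lemma 5.2.** *Let $g>0$ and $H=2\sin(\ell/2)\sin(g/2)$. Suppose that either (i) $\omega\le\pi/2$, or (ii) $g\ge\ell$ and $\sin\omega>H/\ell$. Then*
$$m(\beta)\le f(g):=\frac{W-p\cos((g+\ell)/2)}{2\sin(\ell/2)\sin(g/2)}.$$
*If equality holds, then $\mu$ in the window is carried by the four nodes $\beta-\ell$, $\beta$, $T\beta-\ell$, $T\beta$, and every filling has first moment $We^{iy}$.*

*Proof.* The function $B(t)=\cos(t-y)-\cos\omega$ vanishes at the ends of the window and equals $H$ at the other two nodes. We claim that $B\ge H\chi$ on the window, strictly away from the nodes.

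In case (i) this follows from strict concavity of $B$. In case (ii) it is clear between the inner nodes. By symmetry it remains to consider
$$F(t)=\cos t-\cos\omega-H(\omega-t)/\ell,\qquad \omega-\ell\le t\le\omega.$$
This function vanishes at both endpoints. Since $\sin\omega>H/\ell$, its derivative $H/\ell-\sin t$ changes sign exactly once, from positive to negative. This proves the claim.

For any filling $\nu$,
$$Hm(\beta)\le\int B\,d\nu=\Big\langle\int e^{it}d\nu(t),e^{iy}\Big\rangle-p\cos\omega\le W-p\cos\omega.$$
The equality statements follow from the same line. ∎

When $g=2x_0$, equation (5.2) reads $W=\frac1qe^{i(\omega-\ell)}+(p-\frac1q)e^{-i\omega}$. Its real and imaginary parts give
$$f(2x_0)=\frac1q,\qquad \frac1q\sin(\omega-\ell)=\Big(p-\frac1q\Big)\sin\omega.\tag{5.3}$$

**Lemma 5.3.** *Suppose that Lemma 5.2 applies when $g=2x_0$. If an orbit $\beta_j=T^j\beta_0$ has $g(\beta_j)=2x_0$ and $m(\beta_j)=1/q$ for all $j\ge0$, then $\mu$ is a regular $q$-gon.*

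*Proof.* Equality holds in Lemma 5.2 at every step, so $\mu$ is carried by the nodes. The masses $a_j=\mu(\{\beta_j-\ell\})$ form a $q$-periodic sequence, and $\mu(\{\beta_j\})=1/q-a_{j+1}$.

Put $t=p-1/q$ and $a'=\min(a_j,t)$. The $j$-th window has a filling with mass $a'$ at its left end and $t-a'$ at its right end. The component of its first moment orthogonal to $e^{iy}$ vanishes:
$$(t-2a')\sin\omega+(2a_{j+1}-1/q)\sin(\omega-\ell)=0.$$
By (5.3), this says $a_{j+1}=\min(a_j,t)/(qt)$.

Since $qt<1$, a positive solution grows until it equals $1/q$ and then stays there. Periodicity leaves only $a_j\equiv0$ and $a_j\equiv1/q$. Both describe regular $q$-gons. ∎

### 5.3. The Ratios $p_q$, $q\ge4$

**Lemma 5.4.** *Let $q\ge4$ and $p=p_q$. Then $x_0+\ell/2<\pi/2$ and $f''(2x_0)<0$. If $\rho_p(\mu)\le W$, then $\mu$ is a regular $q$-gon.*

*Proof.* Write $\zeta=\zeta_q$ and $P=\pi p=(1+\zeta)x_0$. Since $\pi/4\le x_0\cot x_0<1$, we have $1/3<\zeta<2/5$. By (5.2),
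$$\tan\frac\ell2=\frac{1-\zeta}{1+\zeta}\tan x_0<\frac12.$$
Thus $P<63^\circ$ and $\ell/2<27^\circ$. This proves the first assertion. It also shows that Lemma 5.2(i) applies whenever $0<g\le2P$.

For $0\le x\le P$ define
$$\Phi(x)=(2x-P)\sin x+P\cot\frac\ell2\,\cos x-\frac{\pi W}{\sin(\ell/2)}.$$
For $x>0$ this equals $(2x-2\pi f(2x))\sin x$, so $\Phi(x_0)=0$. Using $x_0\cot x_0=(1-\zeta)/(2\zeta)$, we find
$$P\cot\frac\ell2-2=\frac{(1-\zeta)^2}{2\zeta}=(1-\zeta)x_0\cot x_0.$$
Hence $\Phi'(x)=\Psi(x)\cos x$, where
$$\Psi(x)=2x-(1+\zeta)x_0-(1-\zeta)x_0\frac{\tan x}{\tan x_0}.$$

The function $\Psi$ is concave and vanishes at $x_0$. Also $\Psi(P)>0$, because
$$\frac{\tan P}{\tan x_0}\le\frac{\tan(1.4x_0)}{\tan x_0}\le\tan63^\circ<2<\frac{1+\zeta}{1-\zeta}.$$
Here we used that $\tan(1.4x)/\tan x$ increases on $(0,\pi/4]$, which follows by logarithmic differentiation from the monotonicity of $t/\sin t$.

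By concavity, $\Psi<0$ on $[0,x_0)$, $\Psi>0$ on $(x_0,P]$, and $\Psi'(x_0)>0$. So $\Phi>0$ except at $x_0$, and $\Phi''(x_0)>0$. The latter gives $f''(2x_0)<0$.

Now assume $\rho_p(\mu)\le W$. We claim that for every $\beta$,
$$m(\beta)\le\frac{g(\beta)}{2\pi},\quad\text{with equality only if }g(\beta)=2x_0.\tag{5.4}$$

- If $0<g\le2P$, this follows from Lemma 5.2 and the sign of $\Phi$.
- If $g>2P$, it follows from $m(\beta)\le p$.
- If $g\le0$, a filling would give $W\ge p\cos(\ell/2)$. This contradicts $\Phi(0)>0$, so the case does not occur.

Choose $\beta_0$ to maximize the continuous periodic function $\beta/(2\pi)-C(\beta)$. By (5.4), applying $T$ does not decrease this function. Equality therefore holds in (5.4) along the whole orbit of $\beta_0$, and Lemma 5.3 applies. ∎

### 5.4. Proof of Theorem 4.2

By (3.1), it suffices to show that, for $p$ near $p_q$, only regular $q$-gons satisfy $\rho_p(\mu)\le W_q(p)$.

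We first check that Lemma 5.2 applies, and that $f$ is strictly concave in $g$, on a neighborhood of $(p,g)=(p_q,2x_0)$. For $q\ge4$ this follows from Lemma 5.4 by continuity. For $q=3$, at the central point we have $\ell=\pi/3<g$, $\omega=\pi/2$ and $H/\ell=3\sqrt3/(2\pi)<1$. So condition (ii) holds nearby. At $p=1/2$,
$$f(2x)=\frac14+\frac{\sqrt3}{12}\cdot\frac{2-3\cos x}{\sin x}.$$
Its second derivative has the sign of $2(1+\cos^2x)-6\cos x$, which is negative at $x=\pi/3$.

Suppose now that $p^{(n)}\to p_q$, and that measures $\mu_n$ other than regular $q$-gons satisfy $\rho_{p^{(n)}}(\mu_n)\le W_q(p^{(n)})$. Pass to a weakly convergent subsequence. By continuity and Lemma 5.1 or 5.4, the limit is a regular $q$-gon. Rotate so that its atoms are at the angles $2jx_0$.

Fix a sufficiently small $\epsilon>0$, and put $J_j=[2jx_0-\epsilon,2jx_0+\epsilon]$. Form $\ell$ and $T$ from $p^{(n)}$ and $\mu_n$. Uniformly for $\beta\in J_j$,
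$$\mu_n([\beta-\ell,\min J_{j+1}])\to\frac1q,\qquad \mu_n([\beta-\ell,\max J_{j+1}])\to\frac2q.$$
Since $1/q<p_q<2/q$, we get $T(J_j)\subseteq J_{j+1}$ for large $n$.

Thus $T^q-2\pi$ is a nondecreasing map of the closed interval $J_0$ into itself, and so has a fixed point $\beta_0$. The steps of its orbit lie within $2\epsilon$ of $2x_0$, and any $q$ consecutive steps sum to $2\pi$. Lemma 5.2, Jensen's inequality and (5.3) give
$$1=\sum_{j=0}^{q-1}m(\beta_j)\le\sum_{j=0}^{q-1}f(g(\beta_j))\le qf(2x_0)=1.$$
Strict concavity forces $g(\beta_j)=2x_0$, and then $m(\beta_j)=1/q$, for all $j$. By Lemma 5.3, $\mu_n$ is a regular $q$-gon, a contradiction. ∎

## 6. Proofs for $K=N-r$

All implied constants in this section are absolute.

### 6.1. Packing on a Line

**Lemma 6.1.** *For $r\ge2$, the limit $d_r$ exists and satisfies (4.1). For all $t\ge0$,*
$$rd_rt\le n_r(t)\le r(d_rt+3).$$

*Proof.* Any $r$ consecutive terms of an $r$-spread sequence span at least $2$, so $n_r(t)$ is finite. The function $n_r$ is nondecreasing and subadditive. Fekete's lemma gives the limit and the lower bound on $n_r(t)$.

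*Lower bounds on $d_r$.* For $r/2\le m<r$, take an arithmetic progression with step $r/\sqrt{m(r-m)}$ and repeat each term $m$ times. Any $r$ consecutive terms take either two values, each at most $m$ times, or three values, the middle one $m$ times. In both cases at least $m(r-m)$ pairs are unequal, so the variance is at least $1$. This gives $d_r\ge\sqrt{m^3(r-m)}/r^2$. The choice $m=\lceil r/2\rceil$ gives at least $1/4$.

*Upper bounds on $d_r$.* For $r=2$ all gaps are at least $2$, so $d_2=1/4$. Three numbers spanning a length $D$ have variance at most $2D^2/9$. For $r=3$ this gives $x_{j+2}-x_j\ge3/\sqrt2$, so $d_3=\sqrt8/9$.

For general $r$, take an $r$-spread sequence of $n$ terms in $[0,t]$. Extend it indefinitely to the right with gaps $r$, which keeps it $r$-spread. Let $\mu$ give mass $1/r$ to each term. Define $T,g,\omega,y,\chi$ and $m(\beta)$ as in Section 5.2, now on the line, with $p=1$ and $\ell=2/\sqrt3$.

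Each window has a filling made of $r$ consecutive terms, whose variance is at least $1$. Hence $\omega\ge1$ and $g\ge2-\ell>0$. The concave function $\omega^2-(x-y)^2$ vanishes at the ends of the window and equals $g\ell$ at the inner nodes, so it dominates $g\ell\chi$ there. Integrating against the filling gives
$$m(\beta)\le\frac{\omega^2-1}{g\ell}=\frac{3\sqrt3}{16}g-\frac{(g-4/\sqrt3)^2}{8g\ell}\le\frac{3\sqrt3}{16}g.$$
Sum along the orbit of $0$ until it passes $t+\ell$, using $m(\beta)\le1$ for the last step. The trapezoids sum to $1$ on $[0,t]$, so $n/r\le(3\sqrt3/16)(t+\ell)+1$. This completes (4.1).

*Upper bound on $n_r(t)$.* We may assume $n=n_r(t)>r$. Divide an extremal sequence into three groups. The first and last $\lfloor r/2\rfloor$ terms form two *guards*, and the remaining terms form the *core*. Each guard has between $r/4$ and $r/2$ terms.

Enlarge the two gaps between groups by $3$. Then repeat the resulting block indefinitely, with gaps of $3$ between blocks. Consider $r$ consecutive terms of this sequence.

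If no group contains more than $3r/4$ of them, then at least $r^2/8$ pairs lie in different groups, and the variance is at least $9/8$. Otherwise a core contains more than $3r/4$ of them. The others then lie in its guards, so the variance is at least $1$.

The new sequence is therefore $r$-spread, and $n\le rd_r(t+9)\le r(d_rt+3)$. ∎

### 6.2. A Bound for Every Design

Write $d=d_r$. Rotate the design so that $\sum_jz_j=r\xi$ with $\xi\ge0$. For a set $E$ of $r$ failed sensors, put
$$w_E=\frac1r\sum_{j\in E}z_j,\qquad v_E=1-|w_E|^2=\frac1{r^2}\sum_{\substack{i<j\\ i,j\in E}}|z_i-z_j|^2.$$
The surviving points sum to $r(\xi-w_E)$. Expanding the square shows that $R_{N-r}(A)^2\le r^2(1-\delta)$ if and only if
$$v_E\ge\frac1r\sum_{j\in E}U(\varphi_j)\ \text{ for all }E,\qquad\text{where } U(\varphi)=\delta+\xi^2-2\xi\cos\varphi.\tag{6.1}$$

Take $\delta=1-R_{N-r}(A)^2/r^2$. We seek an upper bound on $\delta$, so assume $\delta>0$.

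Suppose $U\ge u>0$ on an interval $I\subseteq[0,2\pi)$. Chords are no longer than arcs, so by (6.1) the angles in $I$, divided by $\sqrt u$, form an $r$-spread sequence. Lemma 6.1 gives
$$\#\{j:\varphi_j\in I\}\le r\Big(\frac{d|I|}{\sqrt u}+3\Big).\tag{6.2}$$

Put $Q=\delta+\xi^2$ and $U^*=Q+2\xi=\max U$. For $0<\eta\le1$, let $t_k=U^*(1+\eta)^{-k}$. Each band $\{t_k<U\le t_{k-1}\}$, $k\ge1$, consists of at most two intervals. Apply (6.2) to these intervals with $u=t_k$, multiply by $t_{k-1}$, and sum over $k$. With $U_\pm$ denoting positive and negative parts, we obtain
$$\frac1r\sum_jU_+(\varphi_j)\le(1+\eta)d\int_0^{2\pi}\sqrt{U_+}+\frac{12U^*}\eta.$$
On the other hand, $\sum_j\cos\varphi_j=r\xi$ gives $r^{-1}\sum_jU(\varphi_j)=LQ-2\xi^2$. Thus
$$LQ-2\xi^2+\frac1r\sum_jU_-(\varphi_j)\le(1+\eta)d\int_0^{2\pi}\sqrt{U_+}+\frac{12U^*}\eta.\tag{6.3}$$

Since $|\xi-w_E|<1$, we have $\xi<2$. Hence $Q\le5$ and $U^*\le5\sqrt Q$. With $\eta=1$, inequality (6.3) gives $(L-2)Q=O(Q^{1/4})$. For large $L$, therefore,
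$$Q=O(L^{-4/3}),\qquad \xi=O(L^{-2/3}),\qquad U^*=O(L^{-2/3}).$$

Next,
$$\int_0^{2\pi}\sqrt{U_+}\le2\pi\sqrt Q+\sqrt{2\xi}\int_{\pi/2}^{3\pi/2}\sqrt{-\cos\varphi}\,d\varphi=2\pi\sqrt Q+4\gamma\sqrt\xi.$$
Use (6.3) again with $\eta=L^{-1/6}$, and divide by $L$:
$$\delta+\frac1N\sum_jU_-(\varphi_j)\le4\xi_*^{3/2}\xi^{1/2}-\xi^2+O(L^{-3/2}).\tag{6.4}$$
With $t=\sqrt{\xi/\xi_*}$, the main term is $(4t-t^4)\xi_*^2$. Its maximum is $3\xi_*^2$, attained only at $t=1$. By (4.1), $\xi_*$ has order $L^{-2/3}$ uniformly in $r$. Hence
$$\delta\le\big(3+O(L^{-1/6})\big)\xi_*^2.\tag{6.5}$$

### 6.3. A Matching Design

The function $U$ in (6.1) is nonpositive on an arc, and points can be repeated freely there. We put almost all points near the two ends of this arc and balance them with a sparse set on the opposite side.

Let $L$ be large, and put
$$\xi=\xi_*,\qquad \eta=L^{-1/6},\qquad G=6\sqrt\xi.$$
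Note that $\sqrt\xi$ has order $\eta^2$.

*The sparse points.* Divide $[\pi/2,\pi]$ into $\lceil1/\eta\rceil$ intervals $I_k$ of equal length $\Delta$. Let $m_k$ and $M_k$ be the minimum and maximum of $\sqrt{-\cos\varphi}$ on $I_k$, and put
$$s_k=\sqrt{2\xi}\,(M_k+\eta).$$
Take a largest $r$-spread sequence in $[0,(\Delta-4G)/s_k]$ and multiply it by $s_k$. By Lemma 6.1, it has at least $rd(\Delta-4G)/s_k$ terms, which exceeds $r$ for large $L$.

Split this sequence into a core and two guards as in Lemma 6.1, and enlarge the two gaps between groups by $G$. Place the result in $I_k$, leaving a margin of at least $G$ at each end.

Let $n$ be the total number of these angles, and let $X$ be the sum of $-\cos\varphi$ over them. We have $m_k^2/(M_k+\eta)\ge2m_k-M_k-\eta$, $\sum_k(M_k-m_k)=1$ and $G/\Delta=O(\eta)$. Therefore
$$X\ge\frac{rd(\Delta-4G)}{\sqrt{2\xi}}\sum_k\frac{m_k^2}{M_k+\eta}\ge(1-O(\eta))\frac{rd\gamma}{\sqrt\xi}=(1-O(\eta))N\xi.$$
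Since $s_k\ge\eta\sqrt{2\xi}$, Lemma 6.1 also gives $X\le n=O(r\eta^{-3})=O(N\eta^3)$. Add the mirror images of these $n$ points in the real axis.

*The remaining points.* Let $\iota\in\{0,1\}$ be the parity of $N$. Put $\iota$ points at angle $0$. Divide the other $N-2n-\iota$ points equally between the angles $\pm\psi$, where
$$\cos\psi=\frac{r\xi+2X-\iota}{N-2n-\iota}.$$
Since $N\xi$ has order $r\eta^{-2}$, this ratio is at least $(2-O(\eta))\xi$. It is also $O(\eta^3)$, so we can take $0<\psi<\pi/2$. The sum of all $N$ points is exactly $r\xi$.

Put
$$c=\min(2\xi,\cos\psi),\qquad \delta=2\xi c-\xi^2=(3-O(\eta))\xi^2.$$
Then $U(\varphi)=2\xi(c-\cos\varphi)\le3\xi$. Regard the points at $0$ and $\pm\psi$ as a single *large group*, on which $U\le0$. Points in different groups are at angular distance at least $G$, and hence at chordal distance at least $5\sqrt\xi$.

*Verification of (6.1).* For any unit vector $e$, the quantity $\langle w_E-\xi,e\rangle$ is maximized by the $r$ points nearest to $e$. It therefore suffices to consider cyclically consecutive sets $E$. A guard has at most $r/2$ points, so there are three cases.

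1. No group contains more than $3r/4$ points of $E$. Then at least $r^2/8$ pairs lie in different groups, and $v_E\ge25\xi/8\ge\max U$.

2. A core contains more than $3r/4$ points of $E$. Then $E$ lies in this core and its guards, and hence in one $I_k$ or its mirror image. Chords there are at least $1-\Delta^2/24$ times the corresponding arcs. Since $\Delta^2$ and $\sqrt\xi$ are $O(\eta^2)$, for large $L$ we get
$$v_E\ge(1-\Delta^2/24)^2s_k^2\ge2\xi\big(M_k+\sqrt{2\xi}\big)^2\ge2\xi(M_k^2+2\xi)\ge\max_{I_k}U.$$

3. The large group contains all but $j<r/4$ points of $E$. Then
$$v_E\ge\frac{j(3r/4)\cdot25\xi}{r^2}\ge\frac{3\xi j}r\ge\frac1r\sum_{i\in E}U(\varphi_i).$$

Thus (6.1) holds. Together with (6.5), this gives
$$R(N,N-r)^2=r^2\Big(1-\big(3+O(L^{-1/6})\big)\xi_*^2\Big).$$
Taking square roots proves Theorem 4.3. ∎

### 6.4. Proof of Theorem 4.4

We return to the notation of Section 6.2.

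(a) A tight design has $\xi=0$ and $U\equiv\delta$. If $\delta>0$, then (6.2) on $[0,2\pi)$ gives $L\le2\pi d/\sqrt\delta+3$, which is the stated bound. If $\delta\le0$, the bound is immediate. Optimal designs have $\delta$ of order $L^{-4/3}$ by Theorem 4.3, uniformly in $r$. They are therefore not tight when $L$ is large.

(b) Optimal designs have $\delta=(3+o(1))\xi_*^2$. By (6.4),
$$\xi=(1+o(1))\xi_*,\qquad \sum_jU_-(\varphi_j)=o(N\xi_*^2).$$
Fix $\epsilon>0$. The second relation shows that only $o(N)$ indices have $U(\varphi_j)<-\epsilon\xi_*^2$. The set $\{U\ge\epsilon\xi_*^2\}$ is an interval, and by (6.2) the number of angles in it is at most
$$r\Big(\frac{2\pi d}{\xi_*\sqrt\epsilon}+3\Big)=o(N).$$

Letting $\epsilon$ tend to zero slowly, we find that all but $o(N)$ indices have $U(\varphi_j)=o(\xi_*^2)$. For these indices,
$$\cos\varphi_j=\frac{\delta+\xi^2-U(\varphi_j)}{2\xi}=(2+o(1))\xi_*.$$
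So $\varphi_j=\pm\arccos(2\xi_*)+o(\xi_*)$ modulo $2\pi$. Since $\sum_j\sin\varphi_j=0$, each sign occurs $N/2+o(N)$ times. Halving the angles gives the two lines. ∎

## 7. Numerical Examples

### 7.1. Half of the Sensors Active

For $K=N/2$, the uniform design has $R_K(A)/N\to1/\pi$. Its worst-case value of $\sigma_{\min}^2$ is therefore about $0.091N$ for large $N$. The regular $3$-design attains about $0.106N$, which is roughly $16\%$ larger.

### 7.2. Two Failures Among 47 Sensors

Tight frames can already be beaten at moderate sizes. Take the five doubled angles $120^\circ,150^\circ,180^\circ,210^\circ,240^\circ$. Add $21$ copies of each of $\pm\psi$, where
$$\cos\psi=\frac{2.06+\sqrt3}{42}.$$
The points sum to $0.06$, so $\xi=0.03$. Put $\delta=0.06\cos\psi-0.0009>0.0045$.

Then $U(\pm\psi)=0$ and $\max U<0.066$. A pair containing one of the first five points is at least $30^\circ$ apart, so it has $v_E\ge\sin^215^\circ>0.066$. Hence (6.1) holds, and
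$$R_{45}(A)^2<4(1-0.0045).$$

Every design with $47$ columns has two doubled angles within $2\pi/47$ of each other. If the design is tight, deleting these two gives
$$R_{45}(A)^2\ge4\cos^2(\pi/47)>4(1-0.00447).$$
The design above is thus strictly better than every tight design.

## 8. Conclusion and Future Work

We have solved the planar design problem exactly when $q\mid N$ and $K/N$ is close to $p_q$, for each $q\ge3$. We have also solved it asymptotically when $2\le N-K=o(N)$, up to the one-dimensional constant $d_{N-K}$. The optimal designs are tight frames in the first regime and are not tight in the second.

The problem remains open for general $(N,K)$. Natural next steps are to find the full interval of ratios on which each regular $q$-design is optimal, to locate the ratios at which tight frames cease to be optimal, and to evaluate $d_r$ for all $r$.
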